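# A Two-Domain Oracle Inequality for Fourier-Wavelet Regularized Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fourier-wavelet regularized deconvolution (ForWaRD) shrinks a naive inverse first in the Fourier domain and then in the wavelet domain. When an oracle chooses both shrinkages, the noise surviving in a subband is proportional to the *product* of the fractions kept by the two stages. We prove that shrinkages chosen from the data also achieve this product, for every signal, every known circular convolution, and every orthonormal wavelet basis, in white Gaussian noise of known variance. The price is an absolute constant, one logarithm for each domain, and an additive term governed by the largest noise variance that the Fourier stage passes. Both logarithms are necessary in a bound that holds in all dimensions, and a box-car blur shows that the additive term cannot be dropped. For scale-invariant operators in one dimension and band-limited wavelets, the same estimate attains the minimax rate, without tuning, on classes that are economical in both domains and whose smoothness exceeds an explicit threshold. This threshold is lower than the one required by either domain alone. Between the two, the estimate beats Fourier shrinkage, wavelet thresholding, and Tikhonov-regularized ForWaRD by a power of the sample size. The selection rule uses exhaustive search and is not a fast algorithm.

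**Index Terms**—Deconvolution, minimax estimation, oracle inequality, simultaneous sparsity, wavelets.

## I. INTRODUCTION

Undoing a blur amplifies noise, and a deconvolution method must decide which components of the result to discard. One transform domain offers one opportunity to discard noise, and a second domain offers another. This paper studies how much of the combined gain remains when both decisions must be made from the observation.

### A. Problem Statement

Signals are real functions on a periodic grid $G=\mathbb Z_{g_1}\times\dots\times\mathbb Z_{g_d}$ with $N\ge2$ points. We observe

$$y=\mathcal Hx+\gamma, \tag{1}$$

where $\mathcal H\neq0$ is circular convolution with a known real impulse response, and $\gamma$ is white Gaussian noise of known variance $\sigma^2>0$. The frequency response may have zeros. We write $\tilde x$ for the result of applying the pseudo-inverse of $\mathcal H$ to $y$. An estimate $\hat x$ is judged by its mean-squared error (MSE) $\mathbb E\|\hat x-x\|^2$.

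### B. Fourier-Wavelet Regularized Deconvolution

The ForWaRD method of Neelamani, Choi, and Baraniuk [1] applies scalar shrinkage to $\tilde x$ in the Fourier domain and then in the wavelet domain. Its main guarantee, [1, Prop. 3], concerns Tikhonov shrinkage and scale-invariant operators, whose response decays like $|k|^{-\nu}$. For signals of Besov smoothness $s$, it gives the per-sample MSE rate $N^{-2s/(2s+2\nu+1)}$.

Donoho's wavelet-vaguelette deconvolution (WVD) [2] has the same rate with no Fourier stage. The guarantee thus shows that a little Fourier shrinkage does no harm. The benefit of using two domains is described by a cost function, [1, eq. (23) and Prop. 1], whose minimization requires the Fourier and wavelet coefficients of the unknown signal.

### C. Data-Driven ForWaRD

We replace the rate guarantee by an inequality that holds for each operator, each signal, and each $N$, and that retains the benefit of both domains (Theorem 1). Its simplest case has $\mathcal H=I$, with unit impulses as the wavelets. If $x$ is supported on an unknown set $S$ of samples and an unknown set $F$ of frequencies, then our estimate satisfies

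$$\mathbb E\|\hat x-x\|^2\le C\sigma^2\left(\frac{|S||F|}{N}\log\frac{eN}{|S|}\log\frac{eN}{|F|}+\log N\right). \tag{2}$$

For $|S|=|F|=\sqrt N$, this is of order $\sigma^2\log^2N$. An oracle confined to either domain incurs order $\sigma^2\sqrt N$ when the nonzero coefficients are large. Theorem 1 extends (2) to approximate supports, several subbands, and arbitrary $\mathcal H$. The last term then involves the largest noise variance passed.

Theorem 2 specializes the inequality to the operators of [1, Prop. 3], in one dimension and with band-limited wavelets. Suppose that the wavelet coefficients obey an $\ell_p$ constraint and the Fourier coefficients an $\ell_r$ constraint, both of smoothness $s$, with $p,r<2$. Put $a=1/p-1/2$ and $b=1/r-1/2$. Then the minimax rate $N^{-2s/(2s+2\nu+1)}$ is attained, with no logarithmic loss, whenever

$$s>(2\nu+1)\,\frac{ab}{a+b}.$$

The corresponding thresholds for a single constraint are $(2\nu+1)a$ and $(2\nu+1)b$.

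Our estimate has the ForWaRD form, but the rule that selects its shrinkage factors is an exhaustive search, and the constants are large. We do not retain the speed of [1].

### D. Related Work

Donoho and Johnstone [3] showed that a keep-or-kill oracle in one basis can be mimicked at a logarithmic price. Birgé and Massart [4] give penalties of the form $n\log(eN/n)$ for keeping $n$ coefficients. Cavalier *et al.* [5] prove oracle inequalities for linear filters in inverse problems. Best-basis denoising [6] competes with the best single basis in a library.

For operators with a wavelet-vaguelette decomposition, Johnstone *et al.* [7] obtain adaptive Besov rates up to logarithms. Johnstone and Paul [8] remove the logarithmic loss by means of a level-by-level oracle inequality. Theirs is the strongest result we know in the direction of [1, Prop. 3], and the purely Besov case of our Theorem 2 gives no new rate. Kalifa and Mallat [9] adapt a single basis to a response that vanishes at the highest frequency. Each of these methods exploits sparsity in one basis at a time.

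The quantity $|S||F|/N$ comes from the uncertainty principle of Donoho and Stark [10]. Oymak and Hassibi [11] study signals that are sparse in both time and frequency. For periodic supports, their convex program succeeds with a number of noiseless Gaussian measurements close to $\max(|S|,|F|)$. We know of no earlier MSE bound of the product form (2) for general unknown supports.

Our proof describes a vector by the corrections made by an online learner. Zhang [12] used this idea to bound covering numbers, and Burstein, Iosevich, and Krause [13], [14] use descent and online-compression arguments for sampled orthonormal systems. The learner here is the $p$-norm algorithm [15], updated at random times as in label-efficient prediction [16]. We also borrow minimum-distance estimation from Yatracos [17], Gaussian sample splitting from Nemirovski [18], and a family of subspace indicators from Błasiok *et al.* [19]. What we add is an encoding that visits the frequencies in order of decreasing noise, so that each correction is charged only the variance of its own frequency.

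### E. Paper Organization

Section II fixes notation. Section III describes the oracle and what no estimator can copy from it. Section IV presents the estimate and the main theorems, and Section V concludes. Appendices A–D contain the proofs.

## II. BACKGROUND AND NOTATION

We write $\lesssim$ for inequality up to a constant factor, and $\asymp$ when this holds in both directions. Constants are absolute unless stated otherwise. Logarithms are natural, and

$$\varphi(t):=t\log(e/t)\quad(0<t\le1),\qquad\varphi(0):=0.$$

The function $\varphi$ is increasing, and $\varphi(t)/t$ is decreasing.

### A. Fourier Domain

Let $H(k)$ be the frequency response of $\mathcal H$, and let $X$ be the *unitary* discrete Fourier transform (DFT) of $x$. Put $\sigma_k^2:=\sigma^2/|H(k)|^2\in(0,\infty]$. Let $\mathcal V$ be the set of finite values of $\sigma_k^2$, and let $v_0:=\min\mathcal V$. For $v\in\mathcal V$, put $\Omega_v:=\{k:\sigma_k^2\le v\}$.

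A *Fourier mask* is a set $F=-F$ on which $\sigma_k$ is finite. The orthogonal projection onto a symmetric set $F$ of frequencies is denoted by $P_F$.

To work with real coordinates, we use the orthonormal Hartley basis $e_k=N^{-1/2}(\operatorname{Re}\chi_k+\operatorname{Im}\chi_k)$, where $\chi_k$ is the $k$th complex exponential. We write $x_k:=\langle x,e_k\rangle$, so that $x_k^2+x_{-k}^2=2|X(k)|^2$. Since $|H|$ is even, this basis diagonalizes the noise covariance. Hence

$$\tilde x_k=x_k+z_k\qquad(\sigma_k<\infty), \tag{3}$$

with independent $z_k\sim\mathcal N(0,\sigma_k^2)$. We put $z:=\sum_{\sigma_k<\infty}z_ke_k$.

### B. Wavelet Domain

A *wavelet basis* is any real orthonormal basis $\{\psi_{j,\ell}\}$ divided into $J$ subbands, where subband $j$ consists of $N_j$ translates of one vector. This covers all periodic orthonormal filterbanks, as well as the impulse basis ($J=1$).

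Let $w_{j,\ell}:=\langle x,\psi_{j,\ell}\rangle$ and $W_jx:=(w_{j,\ell})_\ell$. If $\Psi_j$ is the unitary DFT of a vector in subband $j$, define $m_j(k):=N_j|\Psi_j(k)|^2$. Parseval's identity gives

$$\sum_jm_j(k)=1,\qquad\sum_km_j(k)=N_j,\qquad\langle\psi_{j,\ell},e_k\rangle^2\le\frac{2m_j(k)}{N_j}. \tag{4}$$

A *wavelet mask* is a set $S$ of indices $(j,\ell)$. Its part in subband $j$ is $S_j$, and the associated orthogonal projection is $Q_S$.

## III. IDEAL FORWARD

### A. Framework

For $v\in\mathcal V$, a Fourier mask $F\subset\Omega_v$, and a wavelet mask $S$, define

$$T_j:=\sum_{k\in\Omega_v}m_j(k)\sigma_k^2,\qquad\alpha_j:=\frac{|S_j|}{N_j},\qquad\beta_j:=\frac1{T_j}\sum_{k\in F}m_j(k)\sigma_k^2, \tag{5}$$

with $\beta_j:=0$ if $T_j=0$. Thus $T_j$ is the noise energy that the passband $\Omega_v$ sends into subband $j$, and $\alpha_j$ and $\beta_j$ are the fractions kept by the two masks. For nonrandom masks,

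$$\mathbb E\|Q_SP_F\tilde x-x\|^2=\|x-Q_Sx\|^2+\|Q_S(x-P_Fx)\|^2+\sum_jT_j\alpha_j\beta_j. \tag{6}$$

More generally, a *filter* is an even sequence $\lambda_k\in[0,1]$ that vanishes wherever $H$ does. At such frequencies we read $\lambda_k\sigma_k$ as zero. Let $x_\lambda$ have DFT $\lambda_kX(k)$, and put $\sigma_{j;\lambda}^2:=N_j^{-1}\sum_km_j(k)\lambda_k^2\sigma_k^2$. Summing the cost [1, eq. (23)] over the subbands gives

$$\mathcal R(x;\lambda):=\|x-x_\lambda\|^2+\sum_{j,\ell}\min(w_{j,\ell}^2,\sigma_{j;\lambda}^2). \tag{7}$$

We call $\mathcal R^*(x):=\min_\lambda\mathcal R(x;\lambda)$ the *ideal cost*. As in the ForWaRD algorithm itself, one filter serves all subbands. We do not treat the variant in [1, Sec. VI-C] that uses a separate filter at each scale.

### B. Strengths of Ideal ForWaRD

The variance in (6) contains the product $\alpha_j\beta_j$. Once the set $S$ of retained coefficients is fixed, the minimization in (7) separates over frequencies and gives

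$$\lambda_k=\frac{|X(k)|^2}{|X(k)|^2+\sigma_k^2\sum_jm_j(k)\alpha_j}.$$

This is the single-filter form of the balance found in [1, Prop. 1]. An economical wavelet representation lets the Fourier stage act as though the noise variance were multiplied by $\sum_jm_j(k)\alpha_j$.

### C. Limitations of Ideal ForWaRD

Part of the oracle's advantage is out of reach of every estimator (see Appendix A for the proof).

**Proposition 1:**

(a) Let $G=\mathbb Z_2^d$ and $\mathcal H=I$, use the impulse basis, and let $1\le t<d$ be an integer. Every signal supported on $2^t$ samples and $2^{d-t}$ frequencies has $\mathcal R^*(x)\le\sigma^2$. Every estimator has MSE $\gtrsim\sigma^2t(d-t)$ at some such signal.

(b) Let $G=\mathbb Z_N$ with $N=8^i$ and $i\ge2$. Let $\mathcal H$ be the three-point box-car average, and use the Haar basis. There are two signals with $\|x\|^2\le\sigma^2N^3$ and $\mathcal R^*(x)\lesssim\sigma^2N^{4/3}$ such that every estimator has MSE $\gtrsim\sigma^2N^2\asymp\max_k\sigma_k^2$ at one of them.

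(c) Let $\mathcal H=I$ and use the impulse basis. There is a family of signals, each admitting masks for which (6) is at most $2\sigma^2$, on which every estimator has worst-case MSE $\gtrsim\sigma^2\sqrt N$.

These examples dictate the shape of a general oracle inequality. By (a), it must contain a product of two logarithms. By (b), it must charge for the peak noise variance. By (c), it cannot discount the Fourier distortion by the projection $Q_S$, as (6) does.

## IV. DATA-DRIVEN FORWARD

### A. Algorithm

The estimate is built in four steps, which are specified fully in Appendices B and C.

1) **Splitting.** Simulate an independent copy $\zeta$ of the noise $z$, and form $\tilde x^\pm:=\tilde x\pm\zeta$.

2) **Candidates.** For each point of a finite grid of guesses for $v$, $(\alpha_j)$, and $(\beta_j)$, apply the estimator of Proposition 2 below to $\tilde x^+$.

3) **Pilot.** Select a candidate by penalized least squares against $\tilde x^-$. Average the result over $\zeta$ to obtain $\bar x$.

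4) **Shrinkage.** Choose masks $\hat S,\hat F$ that minimize $\|Q_SP_F\tilde x-\bar x\|$. Output $\hat x:=Q_{\hat S}P_{\hat F}\tilde x$.

### B. How the Algorithm Works

Ordinary model selection pays for naming the masks. In the setting of (2), naming $S$ alone costs about $\sigma^2|S|\log(eN/|S|)$, which cancels the gain from the second domain.

The candidates avoid this cost. To distinguish two signals, it is enough to have a test vector that roughly points along their difference $u$. We produce one by predicting the Hartley coefficients of $u$ in turn. Since $u$ has few wavelet coefficients, the predictor needs few corrections. Thresholding the predictions then recovers most of the Fourier support of $u$ at no further cost. The test vectors therefore have short descriptions, and the noise cannot correlate strongly with any of them.

**Proposition 2:** Fix $v\in\mathcal V$, integers $0\le n_j\le N_j$, and numbers $\Lambda_k\ge1$. Put

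$$A_k:=22\sum_jm_j(k)\,\varphi(n_j/N_j),\qquad B:=\sum_{k\in\Omega_v}e^{-\Lambda_k}A_k\sigma_k^2. \tag{8}$$

There is an estimator $\check x$, a function of $\tilde x$ with values in the range of $P_{\Omega_v}$, such that

$$\mathbb E\|\check x-x\|^2\lesssim\|x-P_Fx\|^2+\|x-Q_Sx\|^2+\sum_{k\in F}\Lambda_kA_k\sigma_k^2+B \tag{9}$$

for every $x$, every Fourier mask $F\subset\Omega_v$, and every $S$ with $|S_j|\le n_j$ for all $j$.

Appendix B contains the proof. The bound is that of Fourier thresholding with the variances $\sigma_k^2$ replaced by $A_k\sigma_k^2$, as Section III-B suggests.

### C. Balancing Fourier and Wavelet Shrinkage From the Data

We can now state the main result (see Appendix C for the proof).

**Theorem 1:** There is an absolute constant $C$ with the following property. For every model (1) and every wavelet basis, there are masks $\hat S(y)$ and $\hat F(y)$ such that $\hat x=Q_{\hat S}P_{\hat F}\tilde x$ satisfies, for every signal $x$,

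$$\mathbb E\|\hat x-x\|^2\le C\min_{v,F,S}\Big\{\|x-P_Fx\|^2+\|x-Q_Sx\|^2+\sum_jT_j\,\varphi(\alpha_j)\,\varphi(\beta_j)+vL(v)\Big\}. \tag{10}$$

The minimum is over $v\in\mathcal V$, Fourier masks $F\subset\Omega_v$, and wavelet masks $S$. The quantities $T_j,\alpha_j,\beta_j$ are given by (5), and

$$L(v):=\log(Nv/v_0)+J\log\log(16N).$$

Each fraction $t$ in the oracle's variance (6) has been replaced by $t\log(e/t)$. The choice $F=\Omega_v$ gives a wavelet penalty of the type used in [4] and [8]. A smaller Fourier mask multiplies the penalty of subband $j$ by $\varphi(\beta_j)$, which can be a negative power of $N$.

In the setting of Proposition 1(a), the bound (10) is $O(\sigma^2t(d-t))$. It is therefore sharp there for every $t$ and $d$.

The theorem also compares $\hat x$ with the cost (7), for all filters at once.

**Corollary 1:** Suppose that $J\le c\log N$ and $\|x\|^2\le N^cv_0$. Then, with a constant depending only on $c$,

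$$\mathbb E\|\hat x-x\|^2\lesssim\log^2N\,\Big(v_0+\min_\lambda\big\{\mathcal R(x;\lambda)+\max_k\lambda_k^2\sigma_k^2\big\}\Big). \tag{11}$$

The minimum includes the Wiener-like filters built from the true spectrum of $x$. By Proposition 1(b), deleting the term $\max_k\lambda_k^2\sigma_k^2$ would force the factor $\log^2N$ up to at least order $N^{2/3}$.

### D. Asymptotic Performance and Optimality

Let $G=\mathbb Z_N$, with $N\to\infty$ through powers of two. Index the frequencies by $-N/2<k\le N/2$, and write $\langle k\rangle:=1+|k|$. We make two assumptions, with $c_0$ and $\nu>0$ independent of $N$.

- **(A1)** $c_0^{-1}\langle k\rangle^{-\nu}\le|H(k)|\le c_0\langle k\rangle^{-\nu}$.
- **(A2)** The subband sizes are $1,1,2,4,\dots,N/2$. Subband $j$ consists of the translates of one vector by the multiples of $N/N_j$. Also, $m_j(k)=0$ unless $N_j/c_0\le\langle k\rangle\le c_0N_j$.

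Periodic Meyer wavelets satisfy (A2).

Let $0<p,r<2$, and put $a:=1/p-1/2$ and $b:=1/r-1/2$. For $n=1,2,4,\dots$, let $O_n:=\{k:n\le\langle k\rangle<2n\}$. The class $\Theta$ consists of the signals such that, for all $j$ and $n$,

$$\|W_jx\|_p\le\sqrt N\,N_j^{a-s},\qquad\Big(\sum_{k\in O_n}|X(k)|^r\Big)^{1/r}\le\sqrt N\,n^{b-s}. \tag{12}$$

The first constraint defines a Besov ball $B^s_{p,\infty}$, normalized as in [1, eq. (15)]. The second is its Fourier counterpart. We also allow $b=\infty$, which means that the second constraint is absent. Put

$$a_*:=\Big(\frac1a+\frac1b\Big)^{-1},\qquad s_*:=s-a_*.$$

In this subsection and in Appendix D, constants may depend on $s,a,b,\nu,c_0$, and $\sigma$.

**Theorem 2:** Assume (A1) and (A2). Let $\hat x$ be the estimate of Theorem 1, which does not depend on $s$, $p$, or $r$.

(a) If $s>(2\nu+1)a_*$, then

$$\sup_{x\in\Theta}\frac1N\,\mathbb E\|\hat x-x\|^2\lesssim N^{-2s/(2s+2\nu+1)}, \tag{13}$$

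and no estimator has a worst-case MSE of smaller order.

(b) If $a_*<s\le(2\nu+1)a_*$, then the left side of (13) is $\lesssim N^{-s_*/(s_*+\nu)}\log^3N$. If also $s_*+\nu\ge1/2$, then every estimator has worst-case per-sample MSE $\gtrsim N^{-s_*/(s_*+\nu)}$.

The first constraint in (12) becomes weaker as $p$ decreases. Hence the case $b=\infty$ gives the rate of [1, Prop. 3] on every ball $B^s_{p,q}$ with $s>(2\nu+1)(1/p-1/2)_+$.

The condition printed in [1, Prop. 3] also admits some smaller values of $s$, such as $s=9/8$ with $p=4/3$ and $\nu=2$. Part (b) shows that (13) cannot hold uniformly over that ball. This is the known sparse regime [7], [8].

For finite $b$, we have $a_*<\min(a,b)$, so the two constraints together extend the range of (13). The next result shows that the usual shrinkage methods miss this gain.

**Proposition 3:** Assume (A1) and (A2), and suppose that $b<\infty$, $a_*<s<(2\nu+1)\min(a,b)$, and $s_*+\nu\ge1/2$. Put $\kappa:=a_*/\max(a,b)$. There is an $x\in\Theta$ at which each of the following has per-sample MSE $\gtrsim N^{-2s_*/(2s_*+2\nu+\kappa)}$:

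(i) Tikhonov shrinkage $\lambda_k=|H(k)|^2/(|H(k)|^2+\tau)$, with any nonrandom $\tau\ge0$, followed by any wavelet mask;

(ii) any Fourier mask alone, or any nonrandom filter alone.

The masks may depend on both $x$ and $y$. This rate is slower than that of Theorem 2 by a power of $N$.

Item (i) includes the estimator of [1, Prop. 3] and, for $\tau=0$, hard-thresholded WVD as in [8]. For example, let $s=p=r=\nu=1$. Then $\hat x$ attains the minimax rate $N^{-2/5}$, whereas the listed methods cannot improve on $N^{-3/8}$. Appendix D proves Theorem 2 and Proposition 3.

## V. CONCLUSIONS

The savings from Fourier and wavelet shrinkage multiply even when both are chosen from the data. For every known convolution, the loss against the ideal cost consists of a constant, two logarithms, and a peak-variance term. For scale-invariant operators and band-limited wavelets, this extends the rate of [1, Prop. 3] to rougher signals that are economical in both domains.

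Two questions remain open. We do not know whether a polynomial-time rule can satisfy (10). Also, our example requiring both logarithms has growing dimension, so a smaller factor may suffice in a fixed dimension.

## APPENDIX A: LIMITS ON MIMICKING THE ORACLE

We prove Proposition 1. We use two standard facts [20, Ch. 2].

- *Two-point bound.* If $\|\mathcal H(x-x')\|\lesssim\sigma$, then the average of the MSEs of any estimator at $x$ and $x'$ is $\gtrsim\|x-x'\|^2$.
- *Fano's inequality.* If $M$ laws each have Kullback–Leibler divergence at most $I$ from a common law, then any test among them has average error probability at least $1-(I+\log2)/\log M$.

### A. Two Logarithms

Taking $\lambda$ to be the indicator of the Fourier support gives $\mathcal R^*(x)\le\sigma^22^t2^{d-t}/N=\sigma^2$.

Following [19], consider $x_V:=\rho\,2^{-t/2}\mathbf 1_V$, where $V$ is a $t$-dimensional subspace of $\mathbb Z_2^d$. Its DFT is supported on $V^\perp$, which has $2^{d-t}$ points. The number of such subspaces is

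$$M=\prod_{i=0}^{t-1}\frac{2^d-2^i}{2^t-2^i}\ge\max\big(3,\,2^{t(d-t)}\big).$$

Distinct subspaces share at most half their points, so $\|x_V-x_{V'}\|\ge\rho$. Choose $\rho^2=\frac15\sigma^2\log M$. The divergence from the law of pure noise is then $\frac1{10}\log M$, so every test errs with average probability at least $1/4$. The worst-case MSE is therefore at least $\rho^2/16$.

### B. Peak Variance

Here $H(k)=(1+2\cos(2\pi k/N))/3$. Let $\varrho(k)$ be the distance from $k$ to $\pm N/3+N\mathbb Z$. Then $\varrho(k)\ge1/3$ and $\sigma_k\asymp\sigma N/\varrho(k)$.

Let $k_0$ be the integer nearest to $N/3$, let $M:=N^{1/3}\ge4$, and let $F_0:=\pm k_0+M\mathbb Z$ modulo $N$. The distance from $2N/3$ to $M\mathbb Z$ is $M/3$. Hence the two cosets forming $F_0$ are distinct, and $\varrho\ge M/4$ on $F_1:=F_0\setminus\{\pm k_0\}$.

Define $x$ and $x'$ by $X=\sigma N\mathbf 1_{F_0}$ and $X'=\sigma N\mathbf 1_{F_1}$. Both have energy at most $\sigma^2N^3$. Moreover, $\|x-x'\|^2=2\sigma^2N^2$ and $\|\mathcal H(x-x')\|\lesssim\sigma$, which gives the lower bound.

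For $x'$, take $\lambda=\mathbf 1_{F_1}$. Since each coset has spacing $M$,

$$\mathcal R^*(x')\le\sum_{k\in F_1}\sigma_k^2\lesssim\sigma^2N^2/M^2=\sigma^2N^{4/3}.$$

For $x$, take $\lambda\equiv1$. This signal is supported on the $M$ multiples of $N/M$, so it has at most $M$ nonzero Haar coefficients in each subband. A Haar vector of support length $l$ satisfies $|\Psi_j(k)|^2\le4/(Nl\sin^2(\pi k/N))$. This is at most $16/(Nl)$ where $\varrho(k)\le N/6$, and $\sigma_k\lesssim\sigma$ elsewhere. Thus $\sigma_{j;\lambda}^2\lesssim\sigma^2N/l$. Summing over the subbands gives $\mathcal R^*(x)\lesssim\sigma^2MN=\sigma^2N^{4/3}$.

### C. Discounted Distortion

Fix a set $I_0$ of $\lfloor\sqrt N\rfloor$ samples, and consider $x=\sigma(1-\mathbf 1_I)$ for $I\subset I_0$. With $S=G\setminus I$ and $F=\{0\}$, the three terms of (6) are at most $0$, $\sigma^2|I|^2/N$, and $\sigma^2$.

If $I$ is uniformly random, the samples in $I_0$ form independent two-point problems with separation $\sigma$. The Bayes MSE is therefore $\gtrsim\sigma^2|I_0|$. ∎

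## APPENDIX B: ESTIMATION WITH FIXED WAVELET PROPORTIONS

We prove Proposition 2 in three steps.

### A. A Maximal Inequality for Ordered Variances

**Lemma 1:** Let $z_1,\dots,z_M$ be independent centered Gaussian variables with standard deviations $\sigma_1\ge\dots\ge\sigma_M>0$. Let each symbol $c_k$ range over a countable alphabet, with lengths $l_k$ satisfying $\sum_{c_k}e^{-l_k(c_k)}\le1$. Let $f_k$ be a real function of $(c_1,\dots,c_k)$. Then, for $t>0$,

$$\mathbb E\sup_{c}\sum_{k=1}^M\Big(f_kz_k-\frac{f_k^2}{2t}-t\sigma_k^2\,l_k(c_k)\Big)\le0.$$

*Proof:* Let $Y_k(c_1,\dots,c_{k-1})$ be the supremum, over $c_k,\dots,c_M$, of the sum of the terms with index at least $k$. Put $Y_{M+1}:=0$. We show by downward induction that $\mathbb E\exp(Y_k/(t\sigma_k^2))\le1$ for every prefix.

Bounding the supremum over $c_k$ by a sum gives

$$\exp\frac{Y_k}{t\sigma_k^2}\le\sum_{c_k}e^{-l_k(c_k)}\exp\Big(\frac{f_kz_k}{t\sigma_k^2}-\frac{f_k^2}{2t^2\sigma_k^2}\Big)\exp\frac{Y_{k+1}}{t\sigma_k^2}.$$

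In each summand, the middle factor has mean one and is independent of the last factor. For $k=M$, the last factor equals one. For $k<M$, its mean is at most one, by the induction hypothesis and Jensen's inequality for the power $\sigma_{k+1}^2/\sigma_k^2\le1$. This completes the induction. Another application of Jensen's inequality gives $\mathbb EY_1\le0$. ∎

### B. Construction of the Test Vectors

Let $\mathcal U$ be the set of signals with at most $2n_j$ nonzero coefficients in each subband $j$. For $k\in\Omega_v$, put $\theta_k:=32\,\sigma_k\sqrt{\Lambda_kA_k}$. Define

$$D(u):=\sum_{k\in\Omega_v}\min(u_k^2,4\theta_k^2)+\sum_{k\notin\Omega_v}u_k^2.$$

Then $D(u)\le\|u\|^2$ and $D(u\pm u')\le2D(u)+2D(u')$.

**Lemma 2:** There are an odd nonrandom map $g$ from $\mathcal U$ to the range of $P_{\Omega_v}$, and a random variable $Z\ge0$ with $\mathbb EZ\lesssim B$, such that for all $u\in\mathcal U$ simultaneously,

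$$\|g(u)-u\|^2\le2D(u)+\tfrac1{512}\|u\|^2, \tag{14}$$

$$\langle g(u),z\rangle\le\tfrac5{64}\|u\|^2+\tfrac1{16}D(u)+Z. \tag{15}$$

*Proof:* If $A_k=0$, then (4) shows that $u_k=0$ for all $u\in\mathcal U$. Label the frequencies in $\Omega_v$ with $A_k>0$ as $1,\dots,M$, in order of nonincreasing $\sigma_k$. All test vectors will vanish at the other frequencies.

*1) Potential.* For $n_j>0$, put $q_j:=2\log(eN_j/n_j)\ge2$, and define

$$\Phi(\xi):=\frac12\sum_{j:\,n_j>0}(2n_j)^{1-2/q_j}\|W_j\xi\|_{q_j}^2.$$

For $u\in\mathcal U$, Hölder's inequality gives

$$\langle W_j\xi,W_ju\rangle\le(2n_j)^{1/2-1/q_j}\|W_j\xi\|_{q_j}\|W_ju\|_2.$$

Summing over $j$ and using the arithmetic-geometric mean inequality, we obtain

$$\Gamma(\xi):=\Phi(\xi)-\langle\xi,u\rangle+\tfrac12\|u\|^2\ge0\quad\text{for all }\xi. \tag{16}$$

For $q\ge2$, the function $V=\frac12\|\cdot\|_q^2$ is differentiable and satisfies [21]

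$$V(w+w')\le V(w)+\langle\nabla V(w),w'\rangle+\tfrac{q-1}2\|w'\|_q^2.$$

By (4), $\|W_je_k\|_{q_j}^2\le2m_j(k)N_j^{2/q_j-1}$. Also $(N_j/n_j)^{2/q_j}\le e$. Hence

$$\sum_{j:\,n_j>0}(q_j-1)(2n_j)^{1-2/q_j}\|W_je_k\|_{q_j}^2\le8e\sum_jm_j(k)\varphi(n_j/N_j)\le A_k.$$

Consequently, for all real $t$,

$$\Phi(\xi+te_k)\le\Phi(\xi)+t\langle\nabla\Phi(\xi),e_k\rangle+\tfrac12A_kt^2. \tag{17}$$

*2) Decoder.* Let $\eta_k(t):=\operatorname{sign}(t)(|t|-\theta_k)_+$. Given any integers $c_1,\dots,c_M$, start from $\xi^0=0$ and set

$$\pi_k:=\langle\nabla\Phi(\xi^{k-1}),e_k\rangle,\qquad f_k:=\eta_k(\pi_k+c_k\theta_k),\qquad\xi^k:=\xi^{k-1}+\frac{c_k\theta_k}{A_k}e_k.$$

Put $f:=\sum_kf_ke_k$. The coordinate $f_k$ depends only on $c_1,\dots,c_k$, and the zero string gives $f=0$.

*3) Encoder.* Let $\omega_k\in\{0,1\}$ be independent of each other and of $z$, with odds

$$\frac{\Pr(\omega_k=1)}{\Pr(\omega_k=0)}=1024A_k.$$

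Given $u\in\mathcal U$, choose the symbols successively. Let $\bar c_k$ be $(u_k-\pi_k)/\theta_k$ rounded toward zero, and put $c_k:=\omega_k\bar c_k$. Define $g(u):=\mathbb E_\omega f$. The gradient, the rounding, and $\eta_k$ are odd, so $g$ is odd.

The rounding ensures that $c_k\theta_k(u_k-\pi_k)\ge c_k^2\theta_k^2$. By (17),

$$\Gamma(\xi^k)-\Gamma(\xi^{k-1})\le-\frac{c_k\theta_k(u_k-\pi_k)}{A_k}+\frac{c_k^2\theta_k^2}{2A_k}\le-\frac{c_k^2\theta_k^2}{2A_k}.$$

Since $\Gamma(0)=\|u\|^2/2$, (16) implies that, for every $\omega$,

$$\sum_k\frac{c_k^2\theta_k^2}{A_k}=1024\sum_k\Lambda_k\sigma_k^2c_k^2\le\|u\|^2. \tag{18}$$

*4) Approximation.* The number $t=\pi_k+\bar c_k\theta_k$ is within $\theta_k$ of $u_k$. Since $\eta_k(t)$ is the point of $[t-\theta_k,t+\theta_k]$ nearest to zero, we have $|\eta_k(t)-u_k|\le\min(|u_k|,2\theta_k)$. The map $\eta_k$ is 1-Lipschitz, so

$$|f_k-u_k|\le\min(|u_k|,2\theta_k)+(1-\omega_k)|\bar c_k|\theta_k.$$

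The variable $\bar c_k$ depends only on $u$ and $\omega_1,\dots,\omega_{k-1}$. Therefore

$$\mathbb E_\omega\big[(1-\omega_k)\bar c_k^2\big]=\frac{\mathbb E_\omega c_k^2}{1024A_k}.$$

Squaring the bound on $|f_k-u_k|$, summing over all frequencies, and using (18) yields

$$\mathbb E_\omega\|f-u\|^2\le2D(u)+\tfrac1{512}\|u\|^2.$$

Jensen's inequality now gives (14), and also

$$\|g(u)\|^2\le\mathbb E_\omega\|f\|^2\le3\|u\|^2+4D(u). \tag{19}$$

*5) Noise.* Fix $\omega$. If $\omega_k=0$, use the alphabet $\{0\}$ with length zero. If $\omega_k=1$, use the alphabet $\mathbb Z$ with lengths $l_k(c):=\Lambda_kc^2+3e^{-\Lambda_k}$. These lengths are admissible because $\sum_{c\in\mathbb Z}e^{-\Lambda c^2}\le1+3e^{-\Lambda}$ for $\Lambda\ge1$.

Taking the supremum over all strings from these alphabets, define

$$Y(\omega,z):=\sup_c\Big\{\langle f,z\rangle-\tfrac1{64}\|f\|^2-32\sum_k\Lambda_k\sigma_k^2c_k^2\Big\}\ge0.$$

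This variable does not depend on $u$. Lemma 1 with $t=32$ gives

$$\mathbb E_zY\le96\sum_k\omega_k\sigma_k^2e^{-\Lambda_k}.$$

Since $\mathbb E\omega_k\le1024A_k$, the variable $Z:=\mathbb E_\omega Y$ satisfies $\mathbb EZ\lesssim B$.

For the string that encodes $u$, (18) gives

$$\langle f,z\rangle\le\tfrac1{64}\|f\|^2+\tfrac1{32}\|u\|^2+Y.$$

Averaging over $\omega$ and applying (19) proves (15). ∎

### C. The Minimum-Distance Estimator

Let $\Sigma$ be the countable set of signals with rational wavelet coefficients, at most $n_j$ of which are nonzero in subband $j$. For $x'\in\Sigma$, put

$$\Delta(x'):=8D(x')+\sup_{u\in\Sigma-\Sigma}\Big\{\langle g(u),\tilde x-x'\rangle-\tfrac18\|u\|^2-D(u)\Big\}\ge0.$$

Let $x^\dagger$ be the first element, in a fixed enumeration of $\Sigma$, with $\Delta(x^\dagger)\le\inf\Delta+B$. Such an element also exists when $B=0$, since then $g\equiv0$ and $\Delta(0)=0$. Countability makes $x^\dagger$ measurable.

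Fix $x^\circ\in\Sigma$. By (3),

$$\langle g(u),\tilde x-x^\circ\rangle\le\langle g(u),z\rangle+\tfrac1{64}\|g(u)\|^2+16\|x-x^\circ\|^2.$$

Together with (15) and (19), this gives

$$\Delta(x^\circ)\le8D(x^\circ)+16\|x-x^\circ\|^2+Z. \tag{20}$$

Now take $u=x^\dagger-x^\circ$. By (14),

$$\langle g(u),u\rangle\ge\tfrac34\|u\|^2-\|g(u)-u\|^2\ge\tfrac12\|u\|^2-2D(u).$$

Since $g$ is odd, we also have

$$\begin{aligned}\langle g(u),u\rangle&=\langle g(u),\tilde x-x^\circ\rangle+\langle g(-u),\tilde x-x^\dagger\rangle\\&\le\Delta(x^\circ)+\Delta(x^\dagger)-8D(x^\circ)-8D(x^\dagger)+\tfrac14\|u\|^2+2D(u).\end{aligned}$$

Because $4D(u)\le8D(x^\circ)+8D(x^\dagger)$, the last two displays imply

$$\tfrac14\|x^\dagger-x^\circ\|^2\le2\Delta(x^\circ)+B.$$

Use (20) and $D(x^\circ)\le2D(x)+2\|x-x^\circ\|^2$, and take expectations. We obtain

$$\mathbb E\|x^\dagger-x\|^2\lesssim\|x-x^\circ\|^2+D(x)+B.$$

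Let $x^\circ\to Q_Sx$ within $\Sigma$, and note that $D(x)\le\|x-P_Fx\|^2+4\sum_{k\in F}\theta_k^2$. This proves (9) for $x^\dagger$. Passing to $\check x:=P_{\Omega_v}x^\dagger$ adds at most $\|x-P_{\Omega_v}x\|^2\le\|x-P_Fx\|^2$ to the squared error. ∎

## APPENDIX C: DERIVATION OF THE ORACLE INEQUALITY

### A. Candidates

The vectors $\tilde x^+$ and $\tilde x^-$ are independent, and each obeys (3) with doubled variances.

Let $\mathcal M$ be the set of triples $\mu=(v,(n_j),(\rho_j))$ with

$$v\in\mathcal V,\qquad n_j\in\{0\}\cup\{\min(2^i,N_j):i\ge0\},\qquad\rho_j\in\{1,2,4,\dots\},\quad\rho_j\le2\log(eN).$$

Then $|\mathcal M|\le N(3+\log_2N)^{2J}$.

Given $\mu$, let $\Lambda_k$ be the average of the $\rho_j$ with weights proportional to $m_j(k)\varphi(n_j/N_j)$. If all these weights vanish, put $\Lambda_k:=1$. Let $\check x_\mu$ be the estimator of Proposition 2, for noise variance $2\sigma^2$, applied to $\tilde x^+$. By convexity of $t\mapsto e^{-t}$,

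$$\sum_{k\in F}\Lambda_kA_k\sigma_k^2+B\le22\sum_jT_j\,\varphi(n_j/N_j)\big(\rho_j\beta_j+e^{-\rho_j}\big).$$

Now fix $(v,F,S)$ as in Theorem 1, and put $\beta_j':=\max(\beta_j,1/N)$. Choose $\mu$ with this $v$ and with

$$|S_j|\le n_j\le2|S_j|,\qquad\log(e/\beta_j')\le\rho_j\le2\log(e/\beta_j').$$

Then $\varphi(n_j/N_j)\le2\varphi(\alpha_j)$ and $\rho_j\beta_j+e^{-\rho_j}\le3\varphi(\beta_j)+1/N$. Moreover, $\sum_jT_j\le Nv$ by (4). Thus (9) gives

$$\mathbb E\|\check x_\mu-x\|^2\lesssim\|x-P_Fx\|^2+\|x-Q_Sx\|^2+\sum_jT_j\varphi(\alpha_j)\varphi(\beta_j)+v. \tag{21}$$

### B. Selection

For $\mu'\in\mathcal M$ with first entry $v'$, put $\operatorname{pen}(\mu'):=16v'\log(|\mathcal M|v'/v_0)$. Let $\hat\mu$ minimize

$$\|\check x_{\mu'}\|^2-2\langle\check x_{\mu'},\tilde x^-\rangle+\operatorname{pen}(\mu').$$

Here and in Step 4 of the algorithm, ties are broken in a fixed order.

Condition on $\tilde x^+$, and keep the $\mu$ of (21). Write $\varepsilon_{\mu'}:=\|\check x_{\mu'}-x\|^2$ and

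$$\langle\check x_{\mu'}-\check x_\mu,z-\zeta\rangle=\|\check x_{\mu'}-\check x_\mu\|\,U_{\mu'},$$

with $U_{\mu'}:=0$ if the two candidates coincide. Their difference lies in the range of $P_{\Omega_{v^+}}$, where $v^+:=\max(v,v')$. Hence $U_{\mu'}$ is centered Gaussian with variance at most $2v^+$.

The definition of $\hat\mu$ gives

$$\varepsilon_{\hat\mu}\le\varepsilon_\mu+2\|\check x_{\hat\mu}-\check x_\mu\|U_{\hat\mu}+\operatorname{pen}(\mu)-\operatorname{pen}(\hat\mu).$$

The second term on the right is at most $\frac12\varepsilon_{\hat\mu}+\frac12\varepsilon_\mu+4U_{\hat\mu}^2$. Therefore

$$\tfrac12\varepsilon_{\hat\mu}\le\tfrac32\varepsilon_\mu+2\operatorname{pen}(\mu)+\sum_{\mu'}\big(4U_{\mu'}^2-\operatorname{pen}(\mu)-\operatorname{pen}(\mu')\big)_+.$$

We have $\Pr(4U_{\mu'}^2>t)\le e^{-t/(16v^+)}$, and the two penalties sum to at least $16v^+\log(|\mathcal M|v^+/v_0)$. Integrating the tail shows that each summand has mean at most $16v_0/|\mathcal M|$. Since $\operatorname{pen}(\mu)+v_0\lesssim vL(v)$,

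$$\mathbb E\varepsilon_{\hat\mu}\lesssim\mathbb E\varepsilon_\mu+vL(v). \tag{22}$$

By Jensen's inequality, the pilot $\bar x:=\mathbb E_\zeta\check x_{\hat\mu}$ obeys the same MSE bound. It is a function of $y$ alone.

### C. Return to the ForWaRD Form

By the choice of $\hat S$ and $\hat F$,

$$\|\hat x-x\|\le\|Q_SP_F\tilde x-\bar x\|+\|\bar x-x\|\le\|Q_SP_F\tilde x-x\|+2\|\bar x-x\|.$$

Square this inequality and take expectations. Then (6), (21), (22), and $t\le\varphi(t)$ prove Theorem 1. ∎

### D. Comparison With General Filters

We prove Corollary 1. Let $\lambda$ attain the minimum in (11), and put $\Pi:=\max_k\lambda_k^2\sigma_k^2$. Comparison with the zero filter shows that $\Pi\le\|x\|^2$. Choose

$$F=\{k:\lambda_k\ge\tfrac12\},\qquad S=\{(j,\ell):|w_{j,\ell}|>\sigma_{j;\lambda}\},\qquad v=\max\big(\{v_0\}\cup\{\sigma_k^2:k\in F\}\big).$$

Then $v\le v_0+4\Pi$, so $L(v)\lesssim\log^2N$. Also $\|x-P_Fx\|^2\le4\|x-x_\lambda\|^2$ and $T_j\beta_j\le4N_j\sigma_{j;\lambda}^2$. Hence

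$$\|x-P_Fx\|^2+\|x-Q_Sx\|^2+\sum_jT_j\alpha_j\beta_j\le4\mathcal R(x;\lambda).$$

Finally, $\varphi(\alpha_j)\le\alpha_j\log(eN)$, $\varphi(\beta_j)\le(\beta_j+1/N)\log(eN)$, and $\sum_jT_j\le Nv$. Substitution in (10) gives (11). ∎

## APPENDIX D: DECAY RATES

Divide $x$ and $y$ by $\sqrt N$. The factors $\sqrt N$ disappear from (12), the MSE becomes the per-sample MSE, and $\sigma_k^2\asymp\langle k\rangle^{2\nu}/N$. Let $I_j$ be the support of $m_j$. Sums over $n$ run over powers of two not exceeding $N$.

### A. Approximation in the Two Domains

Let $x\in\Theta$ and $t\ge1$. We use the following fact.

**(T)** In a subband of size $n$, one can keep at most $nt^{-1/a}$ coefficients and discard a part of norm at most $tn^{-s}$. In $O_n$, one can keep a symmetric set of at most $2nt^{-1/b}$ frequencies and discard a part of norm at most $tn^{-s}$.

To prove the first claim, keep the coefficients whose magnitude exceeds $\theta:=n^{a-s}(nt^{-1/a})^{-1/p}$. By (12), there are at most $nt^{-1/a}$ of them. The discarded energy is at most $\theta^{2-p}n^{p(a-s)}=t^2n^{-2s}$. The second claim is proved in the same way. If $b=\infty$, keep all of $O_n$.

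Next, we show that for $K\ge1$,

$$\sum_{\langle k\rangle>K}|X(k)|^2\lesssim K^{-2s_*}. \tag{23}$$

Let $R:=\max_jN_j^{s_*}\|W_jx\|$. Fix $j$, put $n=N_j$, and let $0<\epsilon<1$. Apply (T) with $t=n^{a_*}/\epsilon$ to subband $j$ and to the boundedly many octaves that meet $I_j$. This gives a mask $S$ within subband $j$ and, after intersection with $I_j$, a mask $F\subset I_j$.

Bounding the operator norm by the Hilbert–Schmidt norm, as in [10], we get

$$\|Q_SP_F\|^2\le|S||F|/n\lesssim nt^{-1/a_*}=\epsilon^{1/a_*}.$$

By (A2), $\|P_{I_j}x\|\lesssim Rn^{-s_*}$. Since $Q_Sx=Q_SP_Fx+Q_SP_{I_j\setminus F}x$, it follows that

$$\|W_jx\|\lesssim\big(\epsilon^{-1}+\epsilon^{1/(2a_*)}R\big)n^{-s_*}.$$

Maximize over $j$ and take $\epsilon$ to be a small constant. This gives $R\lesssim1$, and (23) follows from (A2).

### B. Upper Bounds

In case (a), put $V:=N^{-2s/(2s+2\nu+1)}$ and choose $s_1$ with $(2\nu+1)a_*<s_1<s$. In case (b), put $V:=N^{-s_*/(s_*+\nu)}$ and $s_1:=s$. In both cases, define

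$$n_0:=V^{-1/(2s)},\qquad K:=V^{-1/(2s_*)},\qquad t(n):=\max\{1,(n/n_0)^{s_1}\}.$$

Keep the subbands and octaves with $n\le n_0$ entirely, and apply (T) with $t(n)$ to the others. Then remove from $F$ all frequencies with $\langle k\rangle>K$. Take $v:=\max_{\langle k\rangle\le K}\sigma_k^2$.

By (T) and (23), the two distortion terms of (10) are

$$\lesssim V+V\sum_{n>n_0}(n/n_0)^{-2(s-s_1)}. \tag{24}$$

For a subband of size $n$, we have

$$\alpha_j\le t(n)^{-1/a},\qquad T_j\lesssim\frac{n^{2\nu+1}}N,\qquad T_j\beta_j\lesssim\frac{n^{2\nu+1}}N\,t(n)^{-1/b}.$$

Also, $T_j=0$ unless $n\lesssim K$. The function $u\log(eT/u)$ increases in both $T$ and $u$ for $0<u\le T$. Therefore

$$\sum_jT_j\varphi(\alpha_j)\varphi(\beta_j)\lesssim\frac1N\sum_{n\lesssim K}n^{2\nu+1}\,t(n)^{-1/a_*}\log^2\big(e\,t(n)\big). \tag{25}$$

Finally,

$$vL(v)\lesssim N^{-1}K^{2\nu}\log^2N. \tag{26}$$

In case (a), (24) is $O(V)$. Since $s_1/a_*>2\nu+1$, the sum in (25) is dominated by $n\asymp n_0$, and it is $O(n_0^{2\nu+1}/N)=O(V)$. The right side of (26) is $o(V)$ when $2s\nu<(2\nu+1)s_*$, which is equivalent to $s>(2\nu+1)a_*$. This proves (13).

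In case (b), (24) is $O(V\log N)$. We have $K^{2\nu}/N=V$ and $t(K)=K^{a_*}$, and $n^{2\nu+1}t(n)^{-1/a_*}$ is nondecreasing in $n$. Thus (25) is $O(V\log^3N)$, and (26) is $O(V\log^2N)$.

### C. Lower Bounds

For case (a), take a power of two $n\asymp N^{1/(2s+2\nu+1)}$. Consider the signals

$$\epsilon\,n^{-s-1/2}\sum_{k\in O_n}\pm e_k.$$

They involve only subbands with $N_j\asymp n$. By Hölder's inequality, they belong to $\Theta$ when $\epsilon$ is a small constant. The noise variance on $O_n$ is $\asymp n^{-2s-1}$. With independent random signs, the two-point bound in each coordinate gives a Bayes MSE $\gtrsim n^{-2s}$, as required.

For case (b), take a subband $j$ of size $n$, and let $M$ be the power of two with $M\le n^{a_*/a}<2M$. Let $x^{(n)}$ be the sum of every $M$th wavelet in this subband, scaled to have norm $\epsilon n^{-s_*}$.

This signal has $n/M$ equal nonzero wavelet coefficients. It has period $MN/n$, so its DFT is supported on the $O(M)$ multiples of $n/M$ in $I_j$. We have $(n/M)^a\asymp n^{a-a_*}$ and, for finite $b$, $M^b\le n^{b-a_*}$. Hölder's inequality therefore shows that $x^{(n)}\in\Theta$ for a small constant $\epsilon$.

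Since $s_*+\nu\ge1/2$, we can choose $n\asymp N^{1/(2s_*+2\nu)}$ with $n\le N/2$. Then $\|\mathcal Hx^{(n)}\|^2\lesssim1/N$, which is the order of the rescaled variance of $\gamma$. The two-point bound for $0$ and $x^{(n)}$ gives MSE $\gtrsim n^{-2s_*}$. This completes the proof of Theorem 2. ∎

### D. Single-Domain and Tikhonov Shrinkage

We prove Proposition 3. Use $x=x^{(n)}$ with $n\asymp N^{1/(2s_*+2\nu+\kappa)}$, and put $\varsigma^2:=n^{2\nu}/N$. Since $\min(M,n/M)\asymp n^\kappa$,

$$\|x\|^2\asymp n^{-2s_*}\asymp\min(M,n/M)\,\varsigma^2. \tag{27}$$

It suffices to show that each method has MSE $\gtrsim\|x\|^2$.

For (i), let $\delta>0$ be the common value of the nonzero coefficients of $x$. Let $\tilde w$ be one of the corresponding noisy coefficients after Tikhonov shrinkage. Whether the mask keeps or removes it, the error is at least $\min(\delta,|\tilde w-\delta|)$.

By periodicity, these $n/M$ Gaussian variables have a common mean. By Bessel's inequality, this mean is at most $\delta\max_{k\in I_j}\lambda_k$. There are two cases.

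- If $\max_{k\in I_j}\lambda_k\le1/2$, then $|\tilde w-\delta|\ge\delta/2$ with probability at least $1/2$.
- Otherwise, (A1) and (A2) give $\lambda_k\gtrsim1$ throughout $I_j$, so $\sigma_{j;\lambda}\gtrsim\varsigma$. Then $|\tilde w-\delta|\gtrsim\varsigma$ with probability at least $1/2$.

In both cases, the MSE is $\gtrsim(n/M)\min(\delta^2,\varsigma^2)$, which is $\gtrsim\|x\|^2$ by (27).

For (ii), the error of a mask at frequency $k$ is at least the smaller of $|X(k)|$ and the magnitude of the noise there. For a nonrandom filter, the MSE at frequency $k$ is $(1-\lambda_k)^2|X(k)|^2+\lambda_k^2\sigma_k^2$. In either case, the total MSE is $\gtrsim\sum_k\min(|X(k)|^2,\sigma_k^2)$.

Since $|\Psi_j(k)|^2\le1/n$, we have $|X(k)|^2\le\delta^2n/M^2=\|x\|^2/M$. The last sum is therefore $\gtrsim\min(\|x\|^2,M\varsigma^2)\gtrsim\|x\|^2$.

It remains to compare exponents. Since $\kappa>0$, the exponent $2s_*/(2s_*+2\nu+\kappa)$ is smaller than that of Theorem 2(b). It is smaller than that of Theorem 2(a) exactly when $s(1-\kappa)<(2\nu+1)a_*$. As $1-\kappa=a_*/\min(a,b)$, this is the assumed inequality $s<(2\nu+1)\min(a,b)$. ∎
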